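# Random Facets with Random Restarts: A Short Proof of Kalai's Subexponential Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Kalai's theorem that the simplex algorithm has a subexponential randomized pivot rule. We use a version of Random-Facet with random restarts. Started at a feasible vertex of a linear program with $d\ge2$ variables and $n$ constraints, it follows a monotone path, and its expected number of pivots is at most

$$\min\{n^{C\sqrt{d/\log d}},\ 2^{C\sqrt{(n-d)\log d}}\}$$

for an absolute constant $C$. For $n=2d$ it is at most $1000^{\sqrt d}$. All three bounds follow by direct induction from one recurrence of quicksort type.

## 1 Introduction

The simplex algorithm maximizes a linear function over a polyhedron by walking along improving edges. A *pivot rule* selects the edges. In 1992 Kalai [7] found a randomized rule whose expected number of pivots is subexponential on every input. Matoušek, Sharir and Welzl [8] obtained a subexponential bound for a dual algorithm.

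The simplest of Kalai's rules, now called Random-Facet, optimizes recursively over a random facet through the current vertex and then repeats. Its standard analysis gives only the last of the three bounds below. The other two were obtained by choosing the facet from a larger collection. The work of gathering that collection complicates both the algorithm and its recurrence, in [7] and in the later treatment by Hansen and Zwick [5].

We prove the three bounds of [7, Theorem 1] for a rule that is easier to analyse. As in [7], a feasible starting vertex is given. The program may be degenerate or unbounded.

**Theorem 1** *There is a randomized primal pivot rule, using $O(d^2n)$ arithmetic operations per pivot, with the following property. Let $f(d,n)$ be its largest expected number of pivots over all linear programs with $d\ge2$ variables and $n$ constraints, and all starting vertices. Then*

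$$f(d,n)\le n^{O(\sqrt{d/\log d})},\tag{1}$$

$$f(d,2d)\le 1000^{\sqrt d},\tag{2}$$

$$f(d,d+m)\le 2^{O(\sqrt{m\log d})}.\tag{3}$$

In outline, the rule picks a random facet $F$ among those it has already touched. It walks to $F$, then to the top of $F$, and then onward, each time by a recursive call. Whenever it touches a new facet, it tosses a coin to decide whether to begin again from where it stands.

The coins are what shorten the proof. They give the cost of gathering facets the same form as the cost of walking before and after $F$, and the three costs merge into one average:

$$g(d,n)\le g(d-1,n-1)+\frac{35}{6n}\sum_{i<n}g(d,i).$$

Section 2 defines the rule, and Section 3 proves and solves this recurrence. Section 4 compares the argument with earlier ones and identifies the borrowed ideas.

A strongly polynomial algorithm for linear programming and a disproof of the polynomial Hirsch conjecture were announced in 2026; see the introduction of [1]. We use neither. The proof needs only elementary facts about polyhedra.

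## 2 Climbing with restarts - the algorithm

Let $\phi$ be the objective function, and let $P$ be a simple $d$-dimensional polyhedron with a vertex. Degenerate programs are treated at the end of the section. A path *touches* a facet if one of its vertices lies on that facet. We use three standard facts.

- Every vertex lies on $d$ facets, and a pivot exchanges one of them for another.
- A facet $F$ is a simple $(d-1)$-polyhedron. A path in $F$ that touches $t$ facets of $F$ touches $t+1$ facets of $P$. At each vertex of $F$, exactly one edge of $P$ leaves $F$.
- A vertex with no improving edge is optimal.

**The walk $W(P,v)$ from a vertex $v$.** If $d=0$, the walk is the single vertex $v$. Otherwise the call keeps the set $S$ of facets of $P$ touched since it began, including those touched during its recursive calls. Initially $S$ consists of the $d$ facets through $v$, and a round begins at $v$.

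> **A round from the current vertex $u$.** Choose $F\in S$ uniformly at random.
>
> *Stage I.* If $u\in F$, put $x=u$. Otherwise follow $W(P,u)$, and cut it off at its first vertex $x$ on $F$. If it ends without touching $F$, return.
>
> *Stage II.* Follow $W(F,x)$ to an optimal vertex $w$ of $F$. If $w$ is optimal in $P$, return.
>
> *Stage III.* Pivot from $w$ along the edge leaving $F$, to a vertex $y$. Follow $W(P,y)$ and return.
>
> **Restarts.** Whenever a pivot raises $|S|$ to a new value $j$, toss a coin that shows heads with probability
> $$q_j=\frac5{2j+3}.$$
> On heads, abandon the round and its recursive calls, keep $S$, and begin a new round from the current vertex.

If the edge in Stage III is a ray, all calls stop and report that $\phi$ is unbounded. Each call has its own set $S$ and its own independent random choices. A caller can therefore cut a walk short, but cannot influence it in any other way. If several calls intervene at the same vertex, the outermost one prevails.

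The edge in Stage III is improving, because $w$ is optimal in $F$ but not in $P$. Thus $\phi$ increases at every pivot. The first round makes no call in Stage I, since $v\in F$. Hence every recursive call either has smaller dimension or starts strictly above $v$. By induction the walk is well defined, and it ends at an optimal vertex or finds an improving ray.

**Degeneracy and the cost of a pivot.** For a general program we use the usual lexicographic perturbation [2]. Number the constraints so that those of a starting basis come last, and relax the $i$th by $\varepsilon^i$, for an infinitesimal $\varepsilon>0$. The polyhedron becomes simple and the starting basis stays feasible. An optimal basis or improving ray for the perturbed program is also one for the original. A pivot costs $O(d^2n)$ operations, even if the tableau is recomputed.

The bookkeeping costs less. In all three stages, the set kept by the callee is identified with a subset of $S\setminus\{F\}$. So at most $n+1$ calls are pending, and each needs $O(1)$ operations per pivot, a random draw counting as one. Between two pivots at most $d+1$ calls are opened, since a new call goes straight to Stage II. Opening a call costs $O(n)$.

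## 3 The length of the climb

For a path $\pi$ in $P$, let $N_n(\pi)$ be the number of vertices in its longest initial segment that touches at most $n$ facets of $P$. Put

$$g(d,n)=\sup\ \mathbb E\,N_n(W(P,v)),$$

where the supremum is over all simple $d$-polyhedra $P$, with any number of facets, all objective functions, and all vertices $v$. A vertex is determined by its $d$ facets, so $g(d,n)\le\binom nd$ is finite. Also $g(0,n)=1$, and $g(d,n)=0$ for $n<d$. If $P$ has at most $n$ facets, then $N_n$ counts the whole walk. Therefore

$$f(d,n)\le g(d,n).$$

**Theorem 2** *Let $c=35/6$. For $n\ge d\ge1$,*

$$g(d,n)\le g(d-1,n-1)+\frac cn\sum_{i=d}^{n-1}g(d,i).\tag{4}$$

**Proof:** Write $T=\sum_{i=d}^{n-1}g(d,i)$. Consider a walk $W=W(P,v)$, and call its first $N_n(W)$ vertices *counted*. Rounds and coins below are those of the outermost call.

*The last restart.* Toss the coins for $j=d+1,d+2,\dots$ in advance. Let $J_n$ be the largest $j\le n$ whose coin shows heads, or $d$ if there is none. We claim that

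$$\Pr[J_n=j]\le q_n\quad(d<j\le n),\qquad \mathbb E\,\frac1{J_n}\le\frac5{3n}.\tag{5}$$

This is clear for $n=d$. For $n>d$, the variable $J_n$ equals $n$ with probability $q_n$, and otherwise equals $J_{n-1}$. Since $1-q_n=\frac{2(n-1)}{2n+3}$, both claims follow by induction from

$$(1-q_n)\,q_{n-1}=\frac{2n-2}{2n+1}\,q_n\le q_n,\qquad \frac{q_n}{n}+(1-q_n)\frac5{3(n-1)}=\frac5{3n}.$$

*Before the last restart.* Condition on $J_n=j$. The number of vertices at which $|S|<j$ is $N_{j-1}(W)$. It does not depend on the coins $j,\dots,n$, which determine the event $J_n=j$. So its conditional expectation is at most $g(d,j-1)$, which is zero for $j=d$.

*The last round.* If $|S|$ never reaches $j$, there is nothing more to count. Otherwise, condition also on the history up to the first vertex $u$ with $|S|=j$, and let $S$ now denote the set at that moment. A round begins at $u$ with fresh random choices. It contains all the remaining counted vertices, because no further restart occurs until more than $n$ facets have been touched. Assign its vertices before $x$ to Stage I, those from $x$ to $w$ to Stage II, and those from $y$ on to Stage III. If $F$ is never reached, they all belong to Stage I.

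The counted vertices of Stage II form an initial segment of $W(F,x)$ touching at most $n-1$ facets of $F$. Their expected number is at most $g(d-1,n-1)$.

Stages I and III each follow a walk $\pi$ in $P$. The counted vertices of $W$ together touch at most $n$ facets, and these include all of $S$. Consequently:

$(*)$ *If the vertices of the stage avoid $k$ members of $S$, then at most $N_{n-k}(\pi)$ of them are counted.*

For Stage I, sample the whole walk $\pi=W(P,u)$ before choosing $F$. List $S$ in decreasing order of the time at which $\pi$ first touches each facet, with untouched facets first. If $F$ is $k$th on this list, the vertices of Stage I avoid the first $k$ facets.

For Stage III, list $S$ in increasing order of the supremum of $\phi$ on each facet. If $F$ is $k$th on this list, the vertices of Stage III avoid the first $k$ facets, since they lie strictly above all of $F$. Given everything before it, this stage follows a fresh walk $\pi=W(P,y)$.

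Break ties in both lists by a fixed rule. Neither list depends on $F$, so in each case $k$ is uniform on $\{1,\dots,j\}$. In Stage I it is also independent of $\pi$. By $(*)$, the expected number of counted vertices in each of these two stages is at most

$$\frac1j\sum_{k=1}^{j}g(d,n-k)\le\frac Tj.$$

Adding the contributions, averaging over $j$ and using (5), we obtain

$$\begin{aligned}\mathbb E\,N_n(W)&\le g(d-1,n-1)+\sum_{j=d+1}^n\Pr[J_n=j]\,g(d,j-1)+2T\,\mathbb E\frac1{J_n}\\&\le g(d-1,n-1)+\Big(\frac5{2n}+\frac{10}{3n}\Big)T.\end{aligned}$$

This is (4). ∎

To solve the recurrence, take a real parameter $s>0$ and define

$$B_n=\prod_{i=1}^n\Big(1+\frac si\Big),\qquad L_n=\sum_{k\ge0}\binom nk\frac{c^k}{k!}.$$

Both sequences increase from $B_0=L_0=1$. For $n\ge1$,

$$B_n\le e^{s(1+\frac12+\dots+\frac1n)}\le(en)^s,\qquad L_n\le\sum_{k\ge0}\frac{(cn)^k}{k!^2}\le e^{2\sqrt{cn}}.$$

**Lemma 3** *For $n\ge d\ge0$,*

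$$g(d,n)\le\Big(1-\frac c{s+1}\Big)^{-d}B_n\qquad\text{if } s+1>c,\tag{6}$$

$$g(d,n)\le L_n,\tag{7}$$

$$g(d,n)\le\Big(1+\frac cs\Big)^{n-d}B_n.\tag{8}$$

**Proof:** Each right side is at least $1$, which settles $d=0$. For $d\ge1$ we use (4) and induction on $n$.

For (6), put $\lambda=1-c/(s+1)$. The identity $(s+1)B_i=(i+1)B_{i+1}-iB_i$ telescopes to $\sum_{i=0}^{n-1}B_i=nB_n/(s+1)$. Hence

$$g(d,n)\le\lambda^{-d}\big(\lambda B_{n-1}+(1-\lambda)B_n\big)\le\lambda^{-d}B_n.$$

For (7), use $\sum_{i=0}^{n-1}\binom ik=\binom n{k+1}=\frac n{k+1}\binom{n-1}k$ and Pascal's rule:

$$g(d,n)\le L_{n-1}+\sum_{k\ge0}\binom{n-1}k\frac{c^{k+1}}{(k+1)!}=L_n.$$

For (8), put $\mu=1+c/s$. Then $\sum_{i=d}^{n-1}\mu^{i-d}\le\frac sc\,\mu^{n-d}$, so

$$g(d,n)\le\mu^{n-d}B_{n-1}\Big(1+\frac sn\Big)=\mu^{n-d}B_n.\qquad∎$$

**Proof of Theorem 1:** The cost of a pivot was bounded in Section 2.

For (1), take $s=11+\sqrt{d/\ln d}$ in (6). Since $(1-t)^{-1}\le e^{2t}$ for $0\le t\le\frac12$, and $n\ge d\ge2$,

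$$f(d,n)\le e^{12\sqrt{d\ln d}}(en)^s=d^{12\sqrt{d/\ln d}}(en)^s\le n^{O(\sqrt{d/\log d})}.$$

For (2), inequality (7) gives $f(d,2d)\le e^{\sqrt{8c}\sqrt d}$, and $\sqrt{8c}=\sqrt{140/3}<6.9<\ln1000$.

For (3), the case $m=0$ is trivial. If $1\le m\le d^2$, take $s=\sqrt{m/\ln d}$ in (8):

$$f(d,d+m)\le\exp\big(cm/s+s\ln(2ed^2)\big)=2^{O(\sqrt{m\log d})}.$$

Finally, (6) with $s=5$ gives

$$f(d,n)\le36^d(en)^5.\tag{9}$$

If $n=d+m$ and $m>d^2$, this is at most $36^{\sqrt m}(2em)^5=2^{O(\sqrt m)}$. ∎

## 4 Earlier routes to the same bounds

Three of the ideas above are Kalai's [7]: choosing a random facet from a large collection, ranking facets by their highest point, and avoiding backtracking by choosing a facet in advance and waiting to reach it. His algorithm gathers facets one at a time by solving relaxed programs, and its target size depends on the unknown number of active facets. Its recurrence contains an additional unweighted sum, and the solution is only indicated in [7].

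The closest work is that of Hansen and Zwick [5], which extends results of Gärtner [3]. Our account of it relies on the authors' later adaptation to cubes [6, Sections 5 and 6]. It is their idea to measure a call by the time it needs to discover a given number of facets. Nested collections of facets, and callers that abort their descendants, also appear there.

In that method a new random facet is chosen when the collection reaches the next term of a fixed geometric sequence, and the algorithm jumps to a stored vertex on that facet. The cost of reaching the previous threshold enters the recurrence as a separate term with coefficient one. The solution is then bounded by a product of solutions of two auxiliary recurrences, each requiring its own estimate. The simplification in [6] is specific to binary cubes, and Zwick's simpler algorithm with a comparable bound [10] also relies on a product structure.

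Two steps here are, to our knowledge, new.

- **The thresholds are random**, in the manner of reservoir sampling [9]. By (5), the separate term becomes part of the average already present. No threshold sequence, product lemma or second recurrence is needed.
- **A recursive walk replaces the jump.** Stage I is bounded by the same observation $(*)$ as Stage III, so the algorithm analysed is itself a monotone pivot rule.

The sequence $L_n$ and its estimate are known. Gärtner [4] used them with $c=1$ for Random-Facet on cubes, and other coefficients are treated in [6].

## 5 Open Problems

The argument leaves two questions unanswered.

1. For fixed $d$, inequality (9) gives $O(n^5)$ pivots and $O(n^6)$ operations. This meets the weaker of the two targets in Problem 5 of [7]. Can a rule of this kind reach the stronger target, $O(n^2)$?
2. Does Theorem 1 remain true if the restarts are omitted and $F$ is drawn from all constraints not already chosen by a pending call?

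## 6 Concluding Remarks

1. *The bias of the coins.* For any $\alpha>1$, the probabilities $q_j=\alpha/(j+\alpha-1)$ give (4) with $c=\alpha+2\alpha/(\alpha-1)$, by the same computation. The choice $\alpha=2$ gives $c=6$, which yields (2) with $1021$ in place of $1000$. We took $\alpha=5/2$ to recover Kalai's constant.

2. *Sharper logarithms.* Bounds of the form obtained in [5] follow by starting the inductions of Lemma 3 later. Fix an integer $r\ge1$, and use (7) for $n\le r$.

   In (8), replace $B_n$ by $L_r$ for $n<r$, and by $L_rB_n/B_r$ for $n\ge r$. In (6), replace it by $L_r$ for $n<r$, and by $(s+1)L_rB_n/B_r$ for $n\ge r$. Both new sequences are nondecreasing. For $n>r$, the first has ratio $1+s/n$, and the second satisfies the same summation identity as $B_n$. So both inductions go through.

   Now use $B_n/B_r\le(n/r)^s$. Take $r=m=n-d\ge1$ and $s=\sqrt{m/\ln(en/m)}$ in the first case. Take $r=d$ and $s=11+\sqrt{d/\ln(en/d)}$ in the second. This gives

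   $$f(d,n)\le\min\Big\{e^{O(\sqrt{m\ln(en/m)})},\ (n/d)^{11}e^{O(\sqrt{d\ln(en/d)})}\Big\}.$$
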